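# The Minimax Risk of Subset Selection for Linear Regression on Gaussian Design Pools

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a $p$-dimensional linear model can be estimated when only $k$ distinct points from a pool of $n$ Gaussian design points may be measured. For every covariance matrix, every $k\ge p$ and every $n\ge Ck$, we show that with high probability the minimax risk equals an explicit water-filling expression, up to absolute constants. For isotropic pools with $1\ll\log(n/k)\ll p$ and $k-p=O(\sqrt{k\log(n/k)})$, we also find the exact leading constant. At $k=p$ and unit noise variance, the risk is $(3\sqrt3/8+o(1))\sqrt{p/\log(n/p)}$, whereas the convex-relaxation lower bound of Wang, Yu and Singh is at most $1+o(1)$. Finally, for isotropic pools with $k=p$ and $n\ge p^2$, we prove a tradeoff, tight up to constants, between the risk of a selection rule and its stability under resampling of the pool.

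**Keywords:** A-optimality, minimax risk, random design, subset selection, algorithmic stability

## 1 Introduction

Consider the linear model
$$y=X\beta+\varepsilon,\qquad X\in\mathbb R^{n\times p},\quad \varepsilon\sim\mathcal N(0,\sigma^2I).$$
The statistician sees all of $X$ but can afford only $k$ entries of $y$. Wang, Yu and Singh [18] bound the minimax risk of this problem from below by the value of a convex program. They show that the bound is nearly attained once $k$ is large enough. For rows drawn from $\mathcal N(0,\Sigma)$, they also show that an exponentially large pool allows a better rate than uniform sampling.

Their results leave open what a pool of a given size is worth, and what happens when $k$ is close to $p$. We answer both questions for Gaussian pools. Our results are the following.

1. For **every covariance**, every $k\ge p$ and every $n\ge Ck$, we give matching upper and lower bounds on the minimax risk without replacement.
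2. For **isotropic** pools with $1\ll\log(n/k)\ll p$, we find the **exact constant** throughout the window $k-p=O(\sqrt{k\log(n/k)})$. For polynomially large pools, the relaxation is off by a factor $p^{1/2-o(1)}$ in this window.
3. In the same window, and again for polynomially large pools, **stable selection rules** lose a further factor $p^{1/2-o(1)}$ against the optimum.

**Table 1.** Comparison with earlier bounds, for $\sigma=1$ and $L=\log(n/k)$. The quantity $\Psi$ is defined in Eq. (1).

| Setting | Earlier bounds | This paper |
|---|---|---|
| Any $\Sigma$, $k\ge p$, $n\ge Ck$ | at least the relaxed optimum [18] | $\Theta(\Psi)$ |
| $\Sigma=I$, $k=p$, $1\ll L\ll p$ | between $\Omega(1)$ [18] and $O(p)$ [2] | $(\frac{3\sqrt3}{8}+o(1))\sqrt{p/L}$ |
| Pool size for risk $O(p/k)$ when $q$ eigenvalues equal $1/\tau$ (conditions in Sec. 4.1) | $\log n$ of order $p\tau$ suffices [18] | exponent of order $q^2\tau/p$ |

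### 1.1 Related work

**Experimental design.** The rounding guarantees of [18] have since been improved. A budget $k=\Omega(p/\epsilon)$ suffices for a $(1+\epsilon)$-approximation [9]; see also [1, 12]. A specially constructed pool has integrality gap approaching $k/(k-p+1)$ [12]. These results compare a design with the relaxed optimum, and do not evaluate either on a random pool. Riquelme, Johari and Zhang [13] study selection from Gaussian samples under prediction loss, which corresponds to $\Sigma=I$ here. Their lower bound uses only the lengths of the selected points, so it does not detect the loss near $k=p$.

**Random matrices.** Shmalo [15] studies the opposite extreme, the worst-conditioned square submatrix of a Gaussian matrix. Large deviations of the trace of a single inverse Wishart matrix were studied by Texier and Majumdar [17]. The equilibrium measure we use appears in Chen and Chen [3]. Our main task is to show that such rare matrices actually occur among the heavily overlapping subsets of one pool.

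**Proof techniques.** Repairing a weak second moment estimate by concentration is an idea of Frieze [5]. We carry it out through Talagrand's transportation inequality [16]. Our stability bound follows the approach of the overlap gap literature [6], and is closest to the conditional argument of Mallarapu and Sellke [11] for number partitioning.

## 2 Problem setup and preliminaries

The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\Sigma$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_p$. A procedure inspects $X$, selects a set $S$ of $k$ distinct rows, observes $y_S$ and estimates $\beta$. Put
$$F(S)=\operatorname{tr}[(X_S^\top X_S)^{-1}],\qquad F^*=\min_{|S|=k}F(S).$$

Given $X$, the minimax value of $\mathbb E\|\hat\beta-\beta\|_2^2$ is exactly $\sigma^2F^*$. Least squares on the best subset attains it. Conversely, under the prior $\mathcal N(0,tI)$, every procedure, randomized or not, has Bayes risk at least $\min_S\operatorname{tr}[(X_S^\top X_S/\sigma^2+I/t)^{-1}]$. This tends to $\sigma^2F^*$ as $t\to\infty$.

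Throughout, we write
$$s=k-p,\qquad L=\log(n/k),\qquad K=kL,\qquad b=s+\sqrt K,\qquad w_j=1/\lambda_j .$$
Thus $K$ is roughly the logarithm of the number of subsets. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries, and $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive absolute constants unless stated otherwise.

## 3 Main results

Complete proofs are in Appendix A. The standard inequalities they use are collected in Appendix B.

### 3.1 The minimax risk for general covariance

Define
$$\Psi=\min\Big\{\sum_{j=1}^p\frac{w_j}{b+\alpha_j}\ :\ \alpha_j\ge0,\ \sum_{j=1}^p\alpha_j\le K\Big\}.\tag{1}$$

**Theorem 3.1.** *There is an absolute constant $C$ such that, for all $1\le p\le k$, all $n\ge Ck$ and all $\Sigma\succ0$, with probability at least $1-2k/n$,*
$$\Psi/13\le F^*\le C\Psi .$$

For comparison, a uniformly random subset has $\mathbb EF(S)=\sum_jw_j/(s-1)$ when $s\ge2$. Selection therefore brings two gains. Every direction receives the equivalent of $\sqrt K$ extra measurements. A further $K$ measurements can be divided among the directions at will.

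The minimum has a simple approximate form. With $j_0=\min\{p,\lfloor K/b\rfloor\}$, the quantity
$$\frac1K\Big(\sum_{j\le j_0}\lambda_j^{-1/2}\Big)^2+\frac1b\sum_{j>j_0}\lambda_j^{-1}$$
lies between $\Psi$ and $2\Psi$. For one inequality, take $\alpha_j\propto\sqrt{w_j}$ on $j\le j_0$. For the other, take an optimal nonincreasing $\alpha$. It satisfies $\alpha_j\le b$ for $j>j_0$ and $\sum_{j\le j_0}(b+\alpha_j)\le2K$, and Cauchy–Schwarz applies.

The main difficulty in Theorem 3.1 is the upper bound. We plant a good subset in the pool, and show that the planted pool can be transported to a Gaussian one by a perturbation too small to spoil that subset.

### 3.2 The exact constant for nearly saturated designs

For $x\ge\vartheta\ge0$ with $x>0$, let
$$\varphi(x)=\frac{3x-\vartheta}{2x^2},\qquad J(x)=\int_\vartheta^x\frac{(y-\vartheta)(3y-2\vartheta)}{8y}\,dy .$$
The function $\varphi$ decreases, and $J$ increases from $0$ to $\infty$. Let $x_*$ solve $J(x_*)=1$.

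**Theorem 3.2.** *Let $\Sigma=I$ and $p\to\infty$. Suppose that $L\to\infty$, $L=o(p)$ and $s/\sqrt K\to\vartheta\in[0,\infty)$. Then $\sqrt K\,F^*/p\to\varphi(x_*)$ in probability. In particular, for $k=p$,*
$$F^*=\Big(\frac{3\sqrt3}{8}+o_{\mathbb P}(1)\Big)\sqrt{\frac{p}{\log(n/p)}}.$$

Uniform weights are feasible for the relaxation in [18]. In this regime, the lower bound of [18, Theorem 3.1] is therefore at most
$$\sigma^2(n/k)\operatorname{tr}[(X^\top X)^{-1}]=\sigma^2(1+o_{\mathbb P}(1)).$$
It falls short of the minimax risk by a factor of order at least $\sqrt{p/L}$.

### 3.3 The cost of stability

A *selection rule* maps $X$ to a $k$-set $S(X)$, possibly using an independent random seed. Form $X'$ by resampling each row of $X$ independently with probability $t/k$, so that about $t$ of the selected rows are affected. Using the same seed for both pools, define
$$\Delta(t)=\mathbb E\,|S(X)\setminus S(X')|.$$

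**Theorem 3.3.** *Let $\Sigma=I$.*

*(i) For every selection rule and every $t$ with $C(s+1)\le t\le k$, with probability at least $0.9$,*
$$F(S(X))\ge\frac{ck}{t+\Delta(t)\log n/t}.$$

*(ii) Let $k=p\ge C$ and $n\ge p^2$, and let $q$ be an integer with $\log n\le q\le p$. Every rule with $\sup_t\Delta(t)\le q$ has $F(S(X))\ge cp/\sqrt{q\log n}$ with probability at least $0.9$. Some such rule, using $n^{q+O(1)}$ arithmetic operations, has $F(S(X))\le Cp/\sqrt{q\log n}$ with probability at least $0.9$.*

As an example, let $X^{(i)}$ be the pool with only row $i$ resampled, and suppose that $\sum_i\mathbb E|S(X)\setminus S(X^{(i)})|\le dk$. Changing rows one at a time gives $\Delta(t)\le dt$. Part (i) then gives the lower bound $ck/(s+1+d\log n)$ whenever $C(s+1)\le k$. At $k=p$, for polynomial $n\ge Cp$ and polylogarithmic $d$, this is $p^{1-o(1)}$, while $F^*=p^{1/2+o(1)}$.

The loss factor $p^{1/2-o(1)}$ requires $s=p^{o(1)}$, so item 3 of the introduction holds only in that part of the window. As $s$ grows, the guaranteed loss is of order $\sqrt K/(s+1+d\log n)$, and it disappears when $s\asymp\sqrt K$.

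## 4 Discussions

### 4.1 On the size of the pool

Theorem 6.2 of [18] obtains $F=O(p^2/(k\operatorname{tr}\Sigma))$ from a pool whose size is exponential in $\operatorname{tr}(\Sigma)\|\Sigma^{-1}\|$. Suppose that $q\le p/2$ eigenvalues of $\Sigma$ equal $1/\tau\le1$, the others equal $1$, and $k\ge2p$. The target rate is then of order $p/k$. For $\tau\ge C\log p$, the condition in [18] asks for $\log n$ of order $p\tau$.

Here $\Psi\le q^2\tau/K+2p/k$. By Theorem 3.1, the target is reached as soon as
$$\log(n/k)\ge C+q^2\tau/p .$$

This exponent is also necessary, even with replacement. By (B1), with probability at least $1-1/n$, every row of $X\Sigma^{-1/2}$ has squared norm at most $2q+6\log n$ in the $q$ weak directions. The inequality $(W^{-1})_{jj}\ge1/W_{jj}$ and Cauchy–Schwarz then give
$$F\ge\frac{q^2\tau}{k(2q+6\log n)}$$
for every multiset of $k$ rows. If $q\tau\ge4ap$, achieving $F\le ap/k$ therefore requires $\log n\ge q^2\tau/(12ap)$.

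So the exponent in [18] has the optimal order when $q\asymp p$. When $q=1$, its dependence on $\tau$ improves by a factor $p^2$.

### 4.2 On computational feasibility

The upper bounds in Theorems 3.1 and 3.2 are existence statements. Theorem 3.3 constrains stable rules and does not cover all efficient algorithms.

**Open question 1.** *For $\Sigma=I$, $k=p$ and $n=p^2$, can a polynomial-time algorithm find $S$ with $F(S)\le p^{1-c}$ with high probability?*

## A Technical proofs

Rotate so that $\Sigma$ is diagonal, and write $X=Z\Sigma^{1/2}$ with $Z$ Gaussian. Then
$$F(S)=\sum_jw_j[(Z_S^\top Z_S)^{-1}]_{jj}.$$

We use the following block inversion formula. Let $[\,Y\mid A\,]$ have full column rank, and let the columns of $U$ be an orthonormal basis of $\ker A^\top$. Put $\hat B=U^\top Y$ and $V=A(A^\top A)^{-1}$. The two diagonal blocks of the inverse Gram matrix are
$$(\hat B^\top\hat B)^{-1}\qquad\text{and}\qquad V^\top V+V^\top Y(\hat B^\top\hat B)^{-1}Y^\top V.\tag{2}$$
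If $A$ is a $k\times(k-m)$ Gaussian matrix, each column $V_j$ of $V$ satisfies $\|V_j\|_2^{-2}\sim\chi^2_{m+1}$.

### A.1 Proof of the lower bound in Theorem 3.1

Let $d_j=1/[(Z_S^\top Z_S)^{-1}]_{jj}$. This is the squared distance from column $j$ of $Z_S$ to the span of the other columns.

For $T\subseteq[p]$, take $Y$ in (2) to be the columns in $T$. Then $\sum_{j\in T}d_j\le\|\hat B\|_F^2$, which is $\chi^2$ with $|T|(s+|T|)$ degrees of freedom. There are at most $(en/k)^k2^p\le e^{2K}$ pairs $(S,T)$. By (B1), except with probability $e^{-K}\le k/n$, all of them satisfy
$$\sum_{j\in T}d_j\le2|T|(s+|T|)+9K.\tag{3}$$

Fix $S$ and let $T_0=\{j:d_j>13b\}$. For $|T|=\lceil\sqrt K\rceil$, the right side of (3) is at most $13b|T|$. Hence $|T_0|<\sqrt K$. Applying (3) to $T_0$ gives $\sum_j(d_j-13b)_+\le9K$.

Thus $\alpha_j=(d_j/13-b)_+$ is feasible in (1), and $d_j\le13(b+\alpha_j)$. It follows that $F(S)\ge\Psi/13$. ∎

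### A.2 A planting lemma

We first describe the matrix that we wish to find in the pool. Fix $\delta\in(0,1/4]$ and $v\in(0,1]$. Take integers $N,m\ge1$ and $h,r\ge0$ with $h+r\le m<k$. Take numbers $a_1\ge\dots\ge a_r\ge m$, and put $D=\operatorname{diag}(\sqrt{a_j})$. The ingredients are as follows.

- $A^\circ$ is a $k\times(k-m)$ Gaussian matrix, and $U^\circ$ is an orthonormal basis of $\ker A^{\circ\top}$, chosen as a function of $A^\circ$.
- $B_0$ is a random $m\times r$ matrix with $B_0^\top B_0\preceq D^2$. Its law is invariant under left multiplication by orthogonal matrices.
- $B=B_0+\sqrt v\,G_0$, and $f$ is the density of $B$ relative to the Gaussian law.
- $\Xi$ is a $k\times h$ function of $A^\circ$, $B_0$ and an auxiliary variable $\omega$. Its rows have squared norm at most $(\delta/2)\log N$.

The *target* is
$$Z^\circ=\big[\ \Xi+G'\ \big|\ U^\circ B+(I-U^\circ U^{\circ\top})G\ \big|\ A^\circ\ \big].$$
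Here $G_0,G,G'$ are Gaussian, and $A^\circ,(B_0,\omega),G_0,G,G'$ are independent. We write $\mathbb Ef^2$ for the second moment of $f$ under the Gaussian law.

**Lemma A.1.** *There are $c_0,C_0>0$, depending only on $\delta$ and $v$, with the following property. Suppose that*
$$N\ge C_0,\qquad m,a_1\le c_0k,\qquad\sum_ja_j^2\le c_0k^2\log N,\qquad\mathbb Ef^2\le N^{(1-2\delta)k}.$$
*Then one can couple $Z^\circ$ with a Gaussian matrix $Z$ having $kN$ rows and with a $k$-set $S$, so that $Z_S=Z^\circ+[\,E'\mid E\mid0\,]$ on an event $\Omega$ of probability at least $1-3e^{-k}$, and*
$$\mathbb E\Big[\mathbf 1_\Omega\Big(\frac{\|E'\|_F^2}{k}+\|ED^{-1}\|_F^2\Big)\Big]\le C_0\Big(N^{-1/4}\Big(1+\frac1k\sum_ja_j\Big)+\frac1m\Big).\tag{4}$$

*Proof.* Constants in this proof may depend on $\delta$ and $v$. Write $Z=[\,Y'\mid Y\mid A\,]$ and split its rows into $k$ groups of size $N$. A *transversal* takes one row from each group.

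**Step 1: the planted law.** Call a transversal $S$ *regular* if $A_TA_T^\top\succeq\kappa kI$ for every $T\subseteq S$ with $|T|\le(1-\delta)k$. It suffices to check the sets of the largest such size. We may assume $m\le\delta k/2$. By (B2), a fixed transversal is irregular with probability at most
$$2^k(2e\sqrt\kappa/\delta)^{\delta k/2}\le e^{-k},$$
for a suitable $\kappa=\kappa(\delta)$. So with probability at least $1-2e^{-k}$, at least half of the transversals are regular. Call such an $A$ *good*.

Given a good $A$, define the planted law of $[\,Y'\mid Y\,]$ as follows. Choose $S$ uniformly among the regular transversals. Fill its rows as in the target, with $A_S$ in place of $A^\circ$. Fill all other rows with independent Gaussians.

To generate $S$, draw a uniform transversal $S^\circ$ independently of $A$, and redraw among the regular ones only if $S^\circ$ is irregular. Set $A^\circ=A_{S^\circ}$. Let $\Omega$ be the event that $A$ is good and $S^\circ$ is regular. Then $\mathbb P(\Omega)\ge1-3e^{-k}$, and on $\Omega$ the planted rows equal $Z^\circ$.

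**Step 2: the kernels of two overlapping transversals.** Let $S,\tilde S$ share a set $T$ of $\ell\le(1-\delta)k$ rows. Condition on $A_T$, and suppose that $W=A_TA_T^\top\succeq\kappa kI$. After a rotation of the columns,
$$A_S=\begin{pmatrix}W^{1/2}&0\\A_1&A_2\end{pmatrix},$$
with $A_1,A_2$ independent Gaussian matrices. The kernel of $A_2^\top$ has dimension $m$. Let $P$ be an orthonormal basis of it, chosen as a function of $A_2$. Then $\Gamma=-A_1^\top P$ is an $\ell\times m$ Gaussian matrix, and
$$U=\begin{pmatrix}W^{-1/2}\Gamma\\P\end{pmatrix}\Theta,\qquad\Theta=(I+\Gamma^\top W^{-1}\Gamma)^{-1/2},$$
is an orthonormal basis of $\ker A_S^\top$. The same construction for $\tilde S$ uses an independent $\tilde\Gamma$. Hence
$$M:=U_T^\top\tilde U_T=\Theta\,\Gamma^\top W^{-1}\tilde\Gamma\,\tilde\Theta,\qquad\|M\|,\|\Theta\|,\|\tilde\Theta\|\le1.\tag{5}$$

**Step 3: correlation of likelihood ratios.** In the setting of Step 2, with $Y$ Gaussian, we claim that
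$$\mathbb E\big[f(U^\top Y_S)f(\tilde U^\top Y_{\tilde S})\mid A_T\big]\le\exp\Big(\frac{C\ell}{k^2}\sum_ja_j^2\Big).\tag{6}$$
The choice of bases is immaterial, because $f$ is left invariant.

Let $g_x$ be the density of $\mathcal N(x,v)$ relative to $\mathcal N(0,1)$. Let $z,\tilde z$ be standard normals with correlation $\mu$. A Gaussian integral (Mehler's formula) gives
$$\mathbb E\,g_x(z)g_{\tilde x}(\tilde z)=\zeta^{-1/2}\exp\frac{2\mu x\tilde x-(1-v)\mu^2(x^2+\tilde x^2)}{2\zeta}\le\exp\Big(\frac{\mu^2}{2v}+\frac{\mu x\tilde x}{\zeta}\Big),$$
where $\zeta=1-(1-v)^2\mu^2\ge v$.

Given $A$, corresponding columns of $U^\top Y_S$ and $\tilde U^\top Y_{\tilde S}$ have cross-covariance $M$. Apply the last display in the singular bases of $M$. The expectation of the product in (6), given $A$, is then at most
$$e^{r\|M\|_F^2/(2v)}\ \psi\big((I-(1-v)^2MM^\top)^{-1}M\big),\qquad\psi(H):=\mathbb E\,e^{\operatorname{tr}(B_0^\top H\tilde B_0)},$$
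where $\tilde B_0$ is an independent copy of $B_0$.

The function $\psi$ is convex and invariant under orthogonal multiplication on either side. Every contraction is a convex combination of orthogonal matrices. Multiplying the argument of $\psi$ by contractions therefore cannot increase its value. By (5), the factor involving $\psi$ is at most $\psi(\Gamma^\top W^{-1}\tilde\Gamma/v)$.

We bound the second moments of the two factors, starting with $\psi$. Given $B_0$ and $\tilde B_0$, the expression $(2/v)\operatorname{tr}(B_0^\top\Gamma^\top W^{-1}\tilde\Gamma\tilde B_0)$ is bilinear in $(\Gamma,\tilde\Gamma)$, with matrix $(2/v)\,W^{-1}\otimes B_0\tilde B_0^\top$. This matrix has norm at most $2a_1/(v\kappa k)\le1/2$. Also $\|B_0\tilde B_0^\top\|_F^2\le\sum_ja_j^2$. Jensen's inequality and (B3) give
$$\mathbb E\,\psi(\Gamma^\top W^{-1}\tilde\Gamma/v)^2\le\exp\Big(\frac{C\ell}{k^2}\sum_ja_j^2\Big).$$

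For the other factor, put $H=W^{-1/2}\tilde U_T$. Then
$$\|M\|_F\le\|\Gamma^\top H\|_F,\qquad\|H\|^2\le\frac1{\kappa k},\qquad\|H\|_F\le\frac{\|\tilde\Gamma\|_F}{\kappa k}.$$
Since $r\le m\le c_0k$, we may apply (B3) first to $\Gamma$ and then to $\tilde\Gamma$:
$$\mathbb E\,e^{r\|M\|_F^2/v}\le\mathbb E\,e^{2rm\|H\|_F^2/v}\le e^{C\ell rm^2/k^2}.$$
As $rm^2\le\sum_ja_j^2$, Cauchy–Schwarz proves (6). The same proof applies to the marginal density of any subset of the columns of $B$, with the sum restricted to that subset.

**Step 4: relative entropy.** For good $A$ and $1\le j\le r$, let $H_j(A)$ be the relative entropy of the planted law of columns $j,\dots,r$ of $Y$ with respect to the Gaussian law. Let $H_0(A)$ be the same quantity for all of $[\,Y'\mid Y\,]$. Set $H_{r+1}=0$, and set every $H_j$ to zero when $A$ is not good.

Each of these laws has a density that is an average over regular transversals. Relative entropy is at most the logarithm of the second moment of the density. Hence $H_j\le\log(1+4Q_j)$, where $Q_j(A)$ is $N^{-2k}$ times the sum, over pairs of regular transversals, of the expected product of their two densities given $A$.

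The overlap $\ell$ of two uniform transversals is $\operatorname{Bin}(k,1/N)$, so
$$\mathbb Ee^{\ell x}\le\exp\big(k(e^x-1)/N\big).$$
For $j\ge1$ and $\ell\le(1-\delta)k$, Eq. (6) bounds the mean contribution of a pair by $e^{\ell x_j}$, where
$$x_j=Ck^{-2}\sum_{i\ge j}a_i^2\le\tfrac12\log N.$$
For $j=0$, condition on $(B_0,\omega)$ and its copy. The columns $Y'$ multiply the expected product by $e^{\langle\Xi_T,\tilde\Xi_T\rangle}\le N^{\delta\ell/2}$.

For every $j$, Cauchy–Schwarz shows that overlaps $\ell>(1-\delta)k$ contribute in total at most
$$2^kN^{-(1-\delta)k}\,N^{\delta k/2}\,\mathbb Ef^2\le2^kN^{-\delta k/2}\le1.$$
Jensen's inequality now gives
$$\mathbb EH_j\le\frac{C}{k\sqrt N}\sum_{i\ge j}a_i^2+\log9\quad(j\ge1),\qquad\mathbb EH_0\le kN^{-1/4}+\log9.\tag{7}$$

**Step 5: transport.** Given a good $A$, reveal the planted columns of $Y$ in the order $r,r-1,\dots,1$, and then reveal $Y'$. At each stage, use (B4) to couple the conditional law of the new block with a Gaussian block that is independent of the past. If $A$ is not good, use independent Gaussian blocks.

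Together with $A$, these Gaussian blocks form a Gaussian matrix $Z$. By the chain rule for relative entropy, the expected squared displacement of column $j$ is at most $2\mathbb E(H_j-H_{j+1})$. That of $Y'$ is at most $2\mathbb EH_0$.

With the convention $1/a_0=0$, summation by parts gives
$$\sum_{j=1}^r\frac{\mathbb E(H_j-H_{j+1})}{a_j}=\sum_{j=1}^r\Big(\frac1{a_j}-\frac1{a_{j-1}}\Big)\mathbb EH_j\le\frac{C}{k\sqrt N}\sum_ja_j+\frac{\log9}{m}.$$
We used (7) and the fact that the coefficients in the middle sum are nonnegative. Restricting the displacements to the rows in $S$ proves (4). ∎

### A.3 Proof of the upper bound in Theorem 3.1

It suffices to prove that $F^*\le C\Psi$ with probability at least $1/2$ when $n=kN$ and $N$ exceeds an absolute constant $N_0$. Indeed, a general pool contains $N=\lfloor\sqrt{n/k}\rfloor$ disjoint pools of size $kN$. Passing to one of them increases $\Psi$ by a factor of at most $3$. All of them fail with probability at most $2^{-N}\le k/n$.

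So let $L=\log N$, and let $\alpha$ be a nonincreasing minimizer in (1). Take $c_0,C_0$ from Lemma A.1 with $\delta=1/4$ and $v=1$, and put $C_1=10^6$. We choose a large $C_2$, then a small $\eta$, and finally a large $N_0$.

**Case 1: $L\ge C_2k$.** Put $a_j=(\alpha_j+L)/8$ and $D=\operatorname{diag}(\sqrt{a_j})$. Let $H$ consist of $p$ columns of the $k\times k$ orthogonal discrete cosine matrix. Its entries are at most $\sqrt{2/k}$ in absolute value, so every row of $HD$ has squared norm at most $L/2$.

Split the pool into $k$ groups of size $N$, and add row $i$ of $HD$ to a uniformly chosen member of group $i$. The density of the resulting pool relative to the Gaussian law has second moment at most $(1+e^{L/2}/N)^k\le e^{k/\sqrt N}$. For large $C_2$, the two laws are within $0.1$ in total variation.

The planted rows form $HD+G$ with $G$ Gaussian. By (B2), $\|GD^{-1}\|\le1/2$ with probability at least $0.9$. Their Gram matrix then dominates $D^2/4$. Since $b\le2L$, we get $F^*\le4\sum_jw_j/a_j\le64\Psi$ with probability at least $0.8$.

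**Case 2: $L<C_2k$.** Here $k$ is large when $N_0$ is large.

We may assume $s\le\eta k$. Otherwise, append independent Gaussian columns of weight $w_j=0$ until $s=\lfloor\eta k\rfloor$. This can only increase $F(S)$, and it increases $\Psi$ by a factor of at most $2/\eta$.

Define
$$t=\lfloor\eta K/b\rfloor,\qquad m=s+t,\qquad a_j=C_1m+\eta\alpha_j\quad(j\le t).$$
For large $N_0$ we have $t\ge\eta K/(2b)$. Considering the cases $s\ge\sqrt K$ and $s<\sqrt K$ separately gives $m\ge\eta b/8$. Also
$$m\le b,\qquad m\le\eta(1+\sqrt{C_2})k,\qquad\sum_{j\le t}a_j\le2C_1\eta K.\tag{8}$$
For $j>t$ we have $\alpha_j\le K/j\le b/\eta$. Therefore
$$b+\alpha_j\le Ca_j\quad(j\le t),\qquad b+\alpha_j\le Cm\quad(j>t).\tag{9}$$

Let $D=\operatorname{diag}(\sqrt{a_1},\dots,\sqrt{a_t})$, and let $O$ be a uniformly random $m\times t$ matrix with orthonormal columns. Let $h$ be the number of $a_j$ that exceed $c_0k$. We apply Lemma A.1 with the remaining $r=t-h$ values $a_j$ and the following choices.

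- $B_0$ consists of the last $r$ columns of $OD$.
- $\Xi$ consists of the first $h$ columns of $U^\circ OD$, with every row of squared norm above $L/8$ replaced by zero.

We have $\mathbb Ef^2=\mathbb Ee^{\langle B_0,\tilde B_0\rangle}\le\exp(\sum_ja_j)$. So for small $\eta$, Eq. (8) implies all the hypotheses of the lemma. The right side of (4) is arbitrarily small for large $N_0$.

By (8), at most $16C_1\eta k$ rows of $\Xi$ were replaced by zero. The matrix $U^\circ O$ is a uniform $k\times t$ orthonormal frame. By (B5), with high probability its restriction to those rows has norm at most $1/8$.

Combining this with (4) and Markov's inequality, we find that with probability at least $0.9$,
$$Z_S=[\,Y\mid A^\circ\,],\qquad Y=U^\circ OD+G+E_0,\qquad\|E_0D^{-1}\|\le1/4.$$
Here $G$ is a Gaussian matrix independent of $(A^\circ,O)$.

By (B2), $\mathbb E\|U^{\circ\top}GD^{-1}\|\le2/\sqrt{C_1}$. This norm is therefore at most $1/4$ with probability at least $0.99$. On these events, $\hat B=U^{\circ\top}Y$ satisfies $\hat B^\top\hat B\succeq D^2/4$.

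By (2), the $j$th diagonal entry of $(Z_S^\top Z_S)^{-1}$ is at most $4/a_j$ for $j\le t$. For $j>t$, let $V_j$ be the corresponding column of $V$. Since $U^{\circ\top}V_j=0$, the entry is at most
$$\|V_j\|_2^2+4\|D^{-1}(G+E_0)^\top V_j\|_2^2\le\tfrac32\|V_j\|_2^2+8\|D^{-1}G^\top V_j\|_2^2 .$$
The right side has expectation at most $(3/2+8/C_1)/(m-1)$. Apply Markov's inequality to the weighted sum of these bounds and use (9). With probability at least $1/2$,
$$F(S)\le4\sum_{j\le t}\frac{w_j}{a_j}+\frac Cm\sum_{j>t}w_j\le C\Psi .\qquad∎$$

### A.4 Proof of Theorem 3.2

We first record the large deviation estimate for a single matrix.

**Lemma A.2.** *Fix $x>\vartheta\ge0$. For all large $R$ there are numbers $F_R$, $\mathcal I_R$ and $0<e_-<e_+$ with the following properties. As $R\to\infty$, we have $F_R/R\to\varphi(x)$ and $R^2\mathcal I_R\to J(x)$. For fixed $R$, let $B$ be an $m\times r$ Gaussian matrix with $m\ge r\to\infty$ and $m/r\to1+\vartheta/R$. Then:*

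*(a) $\mathbb P\big(\operatorname{tr}[(B^\top B)^{-1}]\le F_R\big)\le e^{-r^2(\mathcal I_R-o(1))}$;*

*(b) $\mathbb P\big(\operatorname{tr}[(B^\top B)^{-1}]\le F_R+1,\ \ e_-I\preceq B^\top B/r\preceq e_+I\big)\ge e^{-r^2(\mathcal I_R+o(1))}$.*

*Proof.* Put $\gamma=\vartheta/R$. For a probability measure $\mu$ on $[0,\infty)$ and $\theta\ge0$, define
$$\mathcal E_\theta(\mu)=\int\Big(y-\gamma\log y+\frac\theta y\Big)d\mu(y)-\iint\log|y-y'|\,d\mu(y)\,d\mu(y').$$
Let $\mathcal E_\theta^*$ be its minimum.

The eigenvalues of $B^\top B/r$ have joint density
$$\mathcal Z_r^{-1}\prod_iy_i^{(m-r-1)/2}e^{-ry_i/2}\prod_{i<j}|y_i-y_j|.$$
By Hiai and Petz [8], $r^{-2}\log\mathcal Z_r\to-\mathcal E_0^*/2$. Moreover, the empirical measure satisfies a large deviation principle in the weak topology, with speed $r^2$ and rate $(\mathcal E_0-\mathcal E_0^*)/2$.

*The minimizer.* For $\gamma<\xi<2$, let $u>0$ solve $u(2+\gamma+u)=\xi(\xi-\gamma)$. Put
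$$\rho=2+\gamma+u,\qquad\theta=u\xi,\qquad e_\pm=\rho\pm\sqrt{\rho^2-\xi^2}.$$
As $\xi$ increases from $\gamma$, the value $\theta$ increases from $0$. The minimizer $\mu_\theta$ of $\mathcal E_\theta$ has the following density on $[e_-,e_+]$ (compare [3, Sec. 2]):
$$\frac{(y+u)\sqrt{(e_+-y)(y-e_-)}}{2\pi y^2}.$$

To verify this, consider
$$2g(z)=1-\frac\gamma z-\frac\theta{z^2}-\frac{z+u}{z^2}\sqrt{(z-e_-)(z-e_+)} .$$
The square root is asymptotic to $z$ at infinity and equals $-\xi$ at zero. The parameter relations cancel the pole at zero and give $g(z)\sim1/z$ at infinity. So $g$ is the Stieltjes transform of $\mu_\theta$.

The derivative of the effective potential is $1-\gamma/y-\theta/y^2-2\operatorname{Re}g(y)$. It vanishes on $[e_-,e_+]$, is negative to the left, and is positive to the right. These conditions characterize the minimizer [14, Theorem I.3.3]. Expanding $g$ at zero gives
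$$\Phi(\theta):=\int\frac{d\mu_\theta(y)}{y}=-g(0)=\frac12\Big(\frac\rho\xi-1-\frac u{2\xi}+\frac{\rho(\xi-\gamma)}{2\xi^2}\Big).$$

Now take $\xi=x/R$, and set $F_R=\Phi(\theta)$ and $\mathcal I_R=(\mathcal E_0(\mu_\theta)-\mathcal E_0^*)/2$.

*Proof of (a).* The set $\{\mu:\int y^{-1}d\mu\le F_R\}$ is weakly closed. On it, $\mathcal E_0(\mu)\ge\mathcal E_\theta^*-\theta F_R=\mathcal E_0(\mu_\theta)$. The large deviation upper bound gives (a).

*Proof of (b).* Sample $y_1,\dots,y_r$ independently from $\mu_\theta$. By the laws of large numbers for averages and U-statistics, two things hold with probability tending to one. First, the event in (b) occurs. Second, the logarithm of the ratio of the eigenvalue density to the sampling density is $-r^2(\mathcal I_R+o(1))$. A change of measure gives (b).

*The limits in $R$.* The function $\theta\mapsto\mathcal E_\theta^*$ is concave, with continuous supergradient $\Phi$. It is continuous at zero, because shifting the minimizer of $\mathcal E_0$ to the right by $\epsilon$ gives $\mathcal E_0^*\le\mathcal E_\theta^*\le\mathcal E_0^*+\epsilon+\theta/\epsilon$. Therefore
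$$2\mathcal I_R=\int_0^\theta\Phi(\theta')\,d\theta'-\theta\Phi(\theta).$$

Parametrize the integral by $\xi=y/R$ with $\vartheta<y\le x$, and note that $\theta=\xi^2(\xi-\gamma)/\rho$. As $R\to\infty$, uniformly in $y$,
$$\rho\to2,\qquad\xi\Phi\to\frac{3y-\vartheta}{2y},\qquad\frac{R^3}{y}\frac{d\theta}{dy}\to\frac{3y-2\vartheta}{2}.$$
Hence $F_R/R\to\varphi(x)$, and
$$2R^2\mathcal I_R\to\int_\vartheta^x\frac{(3y-\vartheta)(3y-2\vartheta)}{4y}\,dy-\frac{(x-\vartheta)(3x-\vartheta)}4=2J(x).\qquad∎$$

*Proof of Theorem 3.2.* The hypotheses give $k\sim p$ and $\sqrt K=o(p)$. For a large fixed $R$, put $r=\lfloor R\sqrt K\rfloor$ and $m=s+r$. Then $m=o(p)$ and $m/r\to1+\vartheta/R$.

**Lower bound.** Take $x>x_*$, and take $R$ so large that $R^2\mathcal I_R>1$. Fix $\lfloor p/r\rfloor$ disjoint blocks of $r$ columns.

By (2), each corresponding diagonal block of $(Z_S^\top Z_S)^{-1}$ is distributed as $(B^\top B)^{-1}$ in Lemma A.2. There are at most $e^{(1+o(1))K}$ choices of $S$ and of a block. By (a), with probability tending to one, all of these blocks have trace above $F_R$. Thus
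$$\sqrt K\,F^*/p\ge(1-o(1))F_R/R.$$
Let $R\to\infty$ and then $x\downarrow x_*$.

**Upper bound.** Take $\vartheta<x<x_*$. Choose $R$ large and $\delta\in(0,1/4]$ with $R^2\mathcal I_R<1-2\delta$. Let $B_*$ be a Gaussian matrix conditioned on the event in (b). Its law is left invariant.

For a small fixed $v$, apply Lemma A.1 with
$$N=\lfloor n/k\rfloor,\qquad h=0,\qquad B_0=\sqrt{1-v}\,B_*,\qquad a_j=\max\{e_+r,m\}.$$
The relative density of $B_*$ is at most $e^{(R^2\mathcal I_R+o(1))K}\le N^{(1-2\delta)k}$. The density $f$ is an Ornstein–Uhlenbeck average of it, so $f$ obeys the same bound, and so does $\mathbb Ef^2$. The other hypotheses hold because $a_j=O(r)=o(k)$ and $r^2=O(K)$.

The right side of (4) is $O(N^{-1/4}\log N+1/m)=o(1)$. Hence $\|E\|_F=o_{\mathbb P}(\sqrt r)$.

Write $Z_S=[\,Y\mid A^\circ\,]$, so that
$$\hat B=\sqrt{1-v}\,B_*+\sqrt v\,G_0+U^{\circ\top}E.$$
Fix $\epsilon\in(0,1)$. If $v$ is small enough, (B2) gives $\|\hat B-B_*\|\le\epsilon\sqrt{e_-r}$ with probability tending to one. In that case $\hat B^\top\hat B\succeq(1-\epsilon)^2B_*^\top B_*$.

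Put $H=(B_*^\top B_*)^{-1/2}$, so that $\|H\|_F^2\le F_R+1$ and $\|H\|^2=O(1/r)$. By (2),
$$(1-\epsilon)^2F(S)\le\|H\|_F^2+\|V\|_F^2+\|H(G+E)^\top V\|_F^2 .$$
We estimate the terms as follows.

- Each $\|V_j\|_2^{-2}$ is $\chi^2_{m+1}$, so $m\|V_j\|_2^2\to1$ in $L^1$. Hence $\|V\|_F^2=(1+o_{\mathbb P}(1))p/m$.
- We have $\|HE^\top V\|_F\le\|H\|\,\|E\|\,\|V\|_F=o_{\mathbb P}(\|V\|_F)$.
- Given $H$ and $V$, the variable $\|HG^\top V\|_F^2$ has mean $\|H\|_F^2\|V\|_F^2$. Its variance is at most $2\|H\|^2\|H\|_F^2\|V\|_F^4=o(\|V\|_F^4)$.

Since $m\ge r$, it follows that
$$\sqrt K\,F^*/p\le(1-\epsilon)^{-2}(F_R+2)/R+o_{\mathbb P}(1).$$
Let $\epsilon\to0$, then $R\to\infty$, and then $x\uparrow x_*$.

Finally, for $\vartheta=0$ we have $J(x)=3x^2/16$. So $x_*=4/\sqrt3$ and $\varphi(x_*)=3\sqrt3/8$. ∎

### A.5 Proof of Theorem 3.3

**(i)** Let $\mathcal R$ be the set of resampled rows, and put $S'=S(X')$ and $T=S'\cap\mathcal R$. Let $H$ be the pseudoinverse of $X'_{S'}$, so that $F':=\|H\|_F^2$ has the law of $F(S(X))$. Let $H_T$ consist of the columns of $H$ indexed by $T$.

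The set $\mathcal R$ is independent of $X'$ and the seed. By the inequalities of Chebyshev and Markov, each of the following holds with probability at least $0.99$:
$$t/2\le|T|\le2t,\qquad\|H_T\|_F^2\le100(t/k)F',\qquad|S'\setminus S(X)|\le100\Delta(t).$$

Next condition on $X$, $\mathcal R$ and the seed. Consider the $k$-sets $S''$ that satisfy
$$|S''\setminus S(X)|\le100\Delta(t),\qquad t/2\le|S''\cap\mathcal R|\le2t.$$
There are at most $n^{300\Delta(t)}$ of them.

For each such set, let $P$ project onto the orthogonal complement of the rows in $S''\setminus\mathcal R$. Its rank is $|S''\cap\mathcal R|-s$, which lies in $[t/4,2t]$. The resampled rows are independent of $P$, so $\|X'_{S''\cap\mathcal R}P\|_F^2$ is $\chi^2$ with at most $4t^2$ degrees of freedom. By (B1), with probability at least $0.99$, all of these variables are at most $C(t^2+\Delta(t)\log n)$.

On the intersection of the four events, take $S''=S'$. The rows of $X'_{S'}P$ outside $T$ vanish, so $P=HX'_{S'}P=H_TX'_TP$. Cauchy–Schwarz gives
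$$\frac{t^2}{16}\le(\operatorname{tr}P)^2\le\|H_T\|_F^2\,\|X'_TP\|_F^2\le\frac{Ct}{k}\,F'\,\big(t^2+\Delta(t)\log n\big).$$
This proves (i).

**(ii)** The lower bound is (i) with $t=\sqrt{q\log n}$.

For the upper bound, keep the first $p-q$ rows. Project the remaining rows onto the $q$-dimensional orthogonal complement of their span. Choose the A-optimal $q$-subset of the projected rows by exhaustive search. Only $q$ indices depend on $X$, so $\Delta(t)\le q$ for all $t$.

In a basis determined by the first $p-q$ rows, the selected matrix is
$$\begin{pmatrix}H_1&0\\G&H_2\end{pmatrix}.$$
The selection does not use $G$, so $G$ is Gaussian and independent of $(H_1,H_2)$. Put $F_i=\|H_i^{-1}\|_F^2$. Then
$$\mathbb E[F(S)\mid H_1,H_2]=F_1+F_2+F_1F_2,\qquad\mathbb EF_1=\frac{p-q}{q-1}.$$

Since $(n-p+q)/q\ge n/p\ge\sqrt n$, Theorem 3.1 in dimension $q$ gives $F_2\le C\sqrt{q/\log n}$ with probability at least $1-2/\sqrt n$. Markov's inequality and $\log n\le q\le p$ now give $F(S)\le Cp/\sqrt{q\log n}$ with probability at least $0.9$. ∎

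## B Some standard inequalities

**(B1)** [10] For $x>0$, we have $\mathbb P(\chi^2_\nu\ge2\nu+3x)\le e^{-x}$.

**(B2)** Let $G$ be an $a\times a'$ Gaussian matrix with $a\le a'$. Then $\mathbb E\|G\|\le\sqrt a+\sqrt{a'}$. Each of the events
$$\|G\|>\sqrt{a'}+\sqrt a+x,\qquad\sigma_{\min}(G)<\sqrt{a'}-\sqrt a-x$$
has probability at most $e^{-x^2/2}$ [4]. If $a\ge2$ and $d=a'-a+1$, then $\mathbb P(\sigma_{\min}(G)\le x)\le(ex\sqrt{a'}/d)^d$ [7, Proposition A.3].

**(B3)** Let $g,\tilde g$ be independent standard Gaussian vectors, and let $\|T\|\le1/2$. Then
$$\mathbb Ee^{g^\top T\tilde g}=\det(I-T^\top T)^{-1/2}\le e^{\|T\|_F^2},\qquad\mathbb Ee^{\|Tg\|_2^2}=\det(I-2T^\top T)^{-1/2}\le e^{2\|T\|_F^2}.$$

**(B4)** [16] Suppose a law on a Euclidean space has relative entropy $H$ with respect to the standard Gaussian law. Then the two laws can be coupled with expected squared distance at most $2H$.

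**(B5)** There is an absolute $\epsilon_0>0$ with the following property. If $t\le\epsilon_0k$, then with probability $1-O(e^{-ck})$, every set of at most $\epsilon_0k$ rows of a uniform $k\times t$ orthonormal frame has norm at most $1/8$.

To see this, write the frame as $G(G^\top G)^{-1/2}$ with $G$ Gaussian. By (B2), $\sigma_{\min}(G)\ge\sqrt k/2$ except with probability $e^{-ck}$. Also by (B2), a fixed set of at most $\epsilon_0k$ rows of $G$ has norm above $\sqrt k/16$ with probability at most $e^{-ck}$. For small $\epsilon_0$, a union bound over these sets completes the proof.
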